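# Compliance-Robust Fairness When the Human Policy Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic advice is *compliance-robustly fair* if no pattern of following and ignoring it can make a decision-maker less fair than she was alone. Ge, Bastani and Bastani characterized such advice for two groups, one fairness criterion, finitely many types and an exactly known human policy. We relax all four restrictions. We first characterize robust advice for convex fairness criteria on arbitrary feature spaces. Our main result then recovers the robust set from past decisions, for criteria that include multi-group demographic parity, equality of opportunity and equalized odds. With high probability, every policy we certify is robust for the true human policy, with no added slack. Under a margin condition, the certified policies also approximate the robust set. We prove matching lower bounds. In the original model, with $k$ types and a small human disparity $\alpha$, finding a robust policy with confidence $1-\delta$ takes $\Theta(k\log(k/\delta)/(p\alpha^2))$ records, where $p$ is the mass of the smaller qualified group. We also determine the optimal rate when some added disparity is tolerated, and when features are continuous and the human policy is Lipschitz.

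## 1. Introduction

Judges, physicians and loan officers who receive algorithmic advice decide case by case whether to take it. Their choices can widen the disparities that the advice was meant to reduce, as studies of bail and sentencing have found (Albright 2019, Stevenson and Doleac 2024). These choices cannot be observed before deployment, so a designer would like a guarantee that covers all of them.

Ge, Bastani and Bastani (2023), henceforth GBB, provide one. Their main theorem concerns equality of opportunity between two groups. It says that advice is safe under every compliance pattern exactly when it never exceeds the human's score in the favored group, never falls below it in the other group, and is itself no less fair than the human.

The first two conditions compare the advice with the human policy at every type. In practice that policy is estimated, and one error in the wrong direction breaks the guarantee. GBB show that an estimate within $\epsilon$ at every type lets the disparity rise by at most $4\epsilon$. This leaves open whether their original guarantee, that disparity does not rise at all, can be obtained from data. Substituting an estimate does not achieve it. In an example with $k$ types, the resulting advice is robust with probability at most $2^{-k}+o(1)$ as the sample grows.

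We show that the original guarantee can be obtained, and we determine how much data it takes. We construct from past records a polytope that lies inside the true robust set and approximates it. The construction allows many groups, several protected attributes, arbitrarily rare types and continuous features.

The cost depends on a *margin* $\gamma$, which in GBB's model is twice the human's disparity. Suppose there are $K$ type–attribute pairs, each compared population has mass at least $p$, and a rise of $\tau\ge0$ in disparity is tolerated. The number of records that suffices to find robust advice with confidence $1-\delta$ is of order

$$
\frac{K\log(e\kappa)+\kappa\log(1/\delta)}{p\,(\gamma+\tau)^2},
\qquad \kappa=\min\Big\{K,\ 1+\frac{\gamma+\tau}{\tau}\Big\}.
$$

For small $\gamma+\tau$, no procedure improves on this by more than a universal constant, even in GBB's model. We also show that the learned advice is nearly as accurate as the best robust advice.

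### 1.1. Related Literature

The closest work is GBB, whose model of compliance we adopt. They remark that their results extend to more than two groups, without stating a characterization. For other criteria, they show that fair advice need not be robust. Morgan and Pass (2019) and Gillis et al. (2021) also study how a human in the loop changes the fairness of an algorithm. Grand-Clément and Pauphilet (2022) optimize advice under partial adherence, and Zhou (2023) learns fair encouragement policies from observed responses to recommendations. Our data contain no such responses. We know of no earlier sample complexity bounds for exact compliance-robust fairness.

A second literature gives statistical guarantees for policies that are carried out as prescribed. We describe fairness by conditional means, following Hardt et al. (2016) and Agarwal et al. (2018). Like the procedures of Thomas et al. (2019) and Bastani et al. (2026), ours may decline to certify anything when data are scarce. Simão et al. (2019) study safe improvement in expected return over an estimated baseline. Our guarantee must hold for every mixture of the advice with the baseline, which leads to a one-sided estimation problem.

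Several of our tools are classical. Theorem 1 uses the coordinatewise worst case of robust linear programming (Soyster 1973). Proposition 1 is close to the hardness of maximizing variance over a box (Ferson et al. 2002). The lower bounds start from Assouad's hypercube method (see Tsybakov 2009). They exploit a trade-off between errors and abstentions, as in erasure decoding (Forney 1968) and multiple testing (Rabinovich et al. 2017, Nie and Wu 2023). We prove the high-probability version that we need.

## 2. Problem Formulation

**Human-AI decision-making.** An individual has a *profile* $z=(x,a)$, made up of a type and protected attributes, and an outcome $y\in\{0,1\}$. Profiles lie in a measurable space $\mathcal Z$. We write $\mathbb P$ for the law of $(z,y)$ and for its marginal on $\mathcal Z$. A *policy* is a measurable map $\pi:\mathcal Z\to[0,1]$ giving the probability of a positive decision. A human policy $\pi_H$, advice $\pi_A$ and a measurable compliance function $c:\mathcal Z\to\{0,1\}$ produce

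$$\pi_C=\pi_H+c\,(\pi_A-\pi_H).$$

**Fairness.** A *criterion* measures disparity by a supremum of affine contrasts,

$$\alpha(\pi)=\sup_{j\in J}\Delta_j(\pi),\qquad \Delta_j(\pi)=e_j+\mathbb E[w_j(z)\pi(z)],$$

with each $w_j$ integrable and $\alpha(\pi_H)$ finite. Every continuous convex function of finitely many group rates has this form. The *slack* of contrast $j$ is $s_j=\alpha(\pi_H)-\Delta_j(\pi_H)\ge0$.

**Definition 1.** For a tolerance $\tau\ge0$, let $\Pi_\tau$ be the set of policies $\pi_A$ such that $\alpha(\pi_C)\le\alpha(\pi_H)+\tau$ for every compliance function.

GBB's compliance-robust fairness is the case $\tau=0$.

Our statistical results concern *pairwise* criteria. A *stratum* $g$ is an event $E_g=\mathcal Z_g\times\mathcal Y_g$ of positive probability. Let $\mu_g$ be the law of $z$ given $E_g$, and let $\overline\pi(g)=\int\pi\,d\mu_g$. A *comparison* is a pair $j=(g,g')$ with $\mathcal Z_g\cap\mathcal Z_{g'}=\varnothing$, and its contrast is $\Delta_j(\pi)=\overline\pi(g)-\overline\pi(g')$. A criterion is pairwise if $J$ is a finite nonempty set of comparisons closed under reversal.

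Demographic parity, equality of opportunity and equalized odds are pairwise for any number of groups. Strata in different comparisons may overlap, so one criterion can cover both race and sex.

**Definition 2.** Comparisons $j=(g,g')$ and $j'=(f,f')$ *conflict* if $\mathcal Z_g\cap\mathcal Z_{f'}\ne\varnothing$. The *margin* $\gamma$ is the minimum of $s_j+s_{j'}$ over conflicting pairs.

On the intersection, raising scores uses up the slack of $j$ and lowering them uses up the slack of $j'$. The margin therefore measures the room available for estimation error. Three cases follow directly from the definition.

- For equality of opportunity or demographic parity with two groups, $\gamma=2\alpha(\pi_H)$.
- For the same criteria with all pairs among three or more disjoint groups, $\gamma=\alpha(\pi_H)$.
- For two-group equalized odds, let $G_0,G_1$ be the human's signed gaps in false and true positive rates. Then $\gamma=2\max\{|G_0|,|G_1|\}-|G_0-G_1|=|G_0+G_1|$.

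**Performance.** The loss of a policy is $L(\pi)=\mathbb E[\ell(\pi(z),y)]$, where $\ell(\cdot,y):[0,1]\to[0,1]$ is convex and 2-Lipschitz. Absolute and squared error qualify. We write $L_\tau^*=\inf_{\pi\in\Pi_\tau}L(\pi)$.

**Data.** The designer knows neither $\mathbb P$ nor $\pi_H$. She sees $n$ independent records $(z_t,y_t,\hat y_t)$ of unassisted decisions. Here $(z_t,y_t)\sim\mathbb P$ and, given this pair, $\hat y_t\sim\mathrm{Bernoulli}(\pi_H(z_t))$. Fix a resolution $\rho\in(0,1]$.

**Assumption 1.** Every stratum has probability at least a known $p>0$.

**Assumption 2.** There is a known partition of $\mathcal Z$ into $K$ measurable *cells* such that each $\mathcal Z_g$ is a union of cells and $\pi_H$ is *$\rho$-regular*, meaning that it varies by at most $\rho$ on each cell.

If $\mathcal Z$ is finite, we take single profiles as cells. Assumption 2 then holds automatically, and every policy is $\rho$-regular. If types lie in $[0,1]^d$ and each $\pi_H(\cdot,a)$ is 1-Lipschitz in the maximum norm, then $\lceil1/\rho\rceil^d$ cells per group suffice. We assume no lower bound on the probability of a cell.

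## 3. Characterization of the Robust Set

With three groups, the direction of the advice and its own disparity no longer determine robustness. Suppose the human's rates are $0.2$, $0.5$ and $0.8$, and the middle group has two equally weighted types with scores $(0.9,0.1)$. Consider changing only these scores, to $(0.3,0.7)$ or to $(0.1,0.9)$. Both changes move in the same directions and preserve all three rates. The first is robust, since the middle rate always stays in $[0.2,0.8]$. The second is not, since following it on the second type alone raises that rate to $0.9$.

The relevant quantity is how far selective compliance can move each contrast.

**Theorem 1.** *Let $W_j(\pi)=\mathbb E\big[(w_j(\pi-\pi_H))_+\big]$. For any criterion and any $\tau\ge0$, we have $\pi_A\in\Pi_\tau$ if and only if*

$$W_j(\pi_A)\le s_j+\tau\qquad(\forall j\in J).\tag{1}$$

*The same holds if compliance takes values in $[0,1]$. For a comparison $j=(g,g')$, we have $W_j=U_g+D_{g'}$, where*

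$$U_g(\pi)=\int(\pi-\pi_H)_+\,d\mu_g,\qquad D_g(\pi)=\int(\pi_H-\pi)_+\,d\mu_g.$$

The short proof is in Appendix A.1, which also derives GBB's Theorem 1 as a special case. For a pairwise criterion, (1) is an explicit list of convex constraints. No efficiently checkable description exists for all convex criteria unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** *Let $\alpha$ be the variance of the rates of $m$ equally weighted groups, with one type per group. Given $m$ and rational $\pi_H,\pi_A$, deciding whether $\pi_A\in\Pi_0$ is coNP-complete.*

**Unknown human policy.** From now on the criterion is pairwise. One usually enforces an estimated constraint by subtracting a buffer from its right side. That fails here, because some slack is always zero and $W_j$ is nonnegative.

Algorithm 1 therefore buffers only the comparisons that have room, and enforces the others through a band around the estimated policy. When $\tau>0$, the band may miss $\pi_H$ on some cells, provided the total size of the misses is small. This is what gives the optimal dependence on $\tau$. For $\delta\in(0,1/8]$, define

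$$\kappa=\min\{K,\,1+\rho/\tau\},\qquad N(K,\rho)=\frac{K\log(e\kappa)+\kappa\log(1/\delta)}{\rho^2},\tag{2}$$

with $\kappa=K$ when $\tau=0$.

> **Algorithm 1: Certified Advice.**
>
> 1. Set $q=\delta/(4K)$ if $\kappa=K$, and $q=1/\kappa$ otherwise. Set $\lambda=\log(2/q)$.
> 2. On a cell $B$ with $n_B$ records, let $\hat h$ be the average decision, or $1/2$ if $n_B=0$. On that cell set
> $$r=\min\Big\{1,\sqrt{\lambda/(n_B+1)}\Big\},\qquad \beta=2\rho+r,$$
> $$h^-=\max\{\hat h-\beta,0\},\qquad h^+=\min\{\hat h+\beta,1\}.$$
> 3. Let $\hat\mu_g$ be the empirical distribution of cells among the records in $E_g$, chosen arbitrarily if there are none. Define $\hat s_j$ and $\hat W_j$ by substituting $(\hat h,\hat\mu_g)$ for $(\pi_H,\mu_g)$. Call $j$ *tight* if $\hat s_j+\tau\le54\rho$.
> 4. Return the set $\hat\Pi$ of policies that are constant on cells and satisfy
> $$\pi\le h^-\text{ on }\mathcal Z_g,\qquad \pi\ge h^+\text{ on }\mathcal Z_{g'}\qquad\text{for each tight }j=(g,g'),$$
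> $$\hat W_j(\pi)\le\hat s_j+\tau-30\rho\qquad\text{for every other }j.$$

To convert distances within strata into distances in the population, we use

$$\Gamma=\sum_g\Gamma_g,\qquad \Gamma_g=\frac{\mathbb P(E_g)}{\operatorname{ess\,inf}_{z\in\mathcal Z_g}\mathbb P(y\in\mathcal Y_g\mid z)}.$$

For any number of groups that partition the population, $\Gamma=1$ under demographic parity and $\Gamma\le1/\inf_z\mathbb P(y=1\mid z)$ under equality of opportunity. The following is our main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $n\ge24N(K,\rho)/p$. With probability at least $1-\delta$, both of the following hold.*

1. *$\hat\Pi\subseteq\Pi_\tau$.*
2. *If $\gamma+2\tau>148\rho$, then $\hat\Pi$ is nonempty, and for every $\rho$-regular $\pi\in\Pi_\tau$ there is $\pi'\in\hat\Pi$ with*
$$\int|\pi-\pi'|\,d\mathbb P\le(148\Gamma+7)\rho.$$

The proof is in Appendix A.1. Part 1 needs no margin and adds nothing to the tolerance, even at $\tau=0$. It covers all of $\hat\Pi$ at once, so the designer may select advice using the same data. For finite $\mathcal Z$, part 2 covers every robust policy. In that case one can use the smallest $\rho$ that the sample size permits, which requires no knowledge of $\gamma$ or $\Gamma$.

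## 4. Performance of Certified Policies

Let $\hat\pi$ minimize the empirical loss over the polytope $\hat\Pi$. This is a convex program. Its solution competes with the best advice available to a designer who knows both $\mathbb P$ and $\pi_H$.

**Theorem 3.** *Let $\mathcal Z$ be finite, with single profiles as cells. Suppose the hypotheses of Theorem 2 hold and $\gamma+2\tau>148\rho$. Set $\epsilon=(296\Gamma+16)\rho$. With probability at least $1-\delta$, we have $L(\hat\pi)\le L_\tau^*+\epsilon$, and the advice $\hat\pi$ satisfies*

$$\alpha(\pi_C)\le\alpha(\pi_H)+\tau,\qquad L(\pi_C)\le L(\pi_H)+\epsilon$$

*for every compliance function.*

The proof is in Appendix A.2. Since $N(K,\rho/C)\le C^2N(K,\rho)$ for $C\ge1$, it follows that for bounded $\Gamma$,

$$O\big(N(K,\min\{\epsilon,\gamma+\tau\})/p\big)\tag{3}$$

records suffice for advice that is both robust and $\epsilon$-optimal.

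## 5. Compliance-Robust Fairness vs. Sample Size

Robust advice must rarely exceed the human's score in the favored group. It also cannot stay far below that score, or compliance would create a larger disparity in the opposite direction. The designer must therefore estimate $\pi_H$ closely and from one side. The next theorem shows that this takes as much data as Algorithm 1 uses.

**Theorem 4.** *Consider equality of opportunity with two groups, and let $\delta\le1/8$. There are a universal constant $C$ and constants $C_d$ depending only on $d$ such that the following hold. They apply to every procedure, possibly randomized and given $\mathbb P$, that succeeds with probability at least $1-\delta$ on each instance described.*

*(a) Let there be $k\ge2$ types, with $p\le1/4$ and $0<\gamma+\tau\le1/128$. Returning a member of $\Pi_\tau$ on all instances with margin $\gamma$ that satisfy Assumption 1 requires*
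$$n\ge N(2k,\gamma+\tau)/(Cp).$$

*(b) Let there be $k\ge3$ types, with $\tau\le1/4$, $0<\epsilon\le1/1280$ and absolute-error loss. Returning a member of $\Pi_\tau$ with loss at most $L^*_\tau+\epsilon$ on all instances with $\gamma=1/2$, $p=1/4$ and $\Gamma\le2$ requires*
$$n\ge N(2k,\epsilon)/C.$$

*(c) Let types lie in $[0,1]^d$, with $p\le1/4$ and $0<\gamma+\tau\le2^{-d-7}$. The task in (a), restricted to human policies that are 1-Lipschitz in the type, requires*
$$n\ge N\big((\gamma+\tau)^{-d},\gamma+\tau\big)/(C_d\,p).$$

The proof is in Appendix A.3. Theorem 2 with $\rho=(\gamma+\tau)/149$ matches (a) and (c). Parts (a) and (b) together match (3) for $p=1/4$ and $\Gamma\le2$. At $\tau=0$, the optimal sample size for finding robust advice is

$$\Theta\Big(\frac{k\log(k/\delta)}{p\gamma^2}\Big)\ \text{ with }k\text{ types},\qquad
\Theta_d\Big(\frac{\log(1/(\gamma\delta))}{p\gamma^{d+2}}\Big)\ \text{ in the Lipschitz case}.$$

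**Substituting an estimate.** The instances in (b) also give the example promised in the introduction. There, the loss strictly decreases in every score of the favored group. GBB's optimization problem, run with the cell averages $\hat h$ and the true $\mathbb P$, therefore returns $\pi_A(\cdot,1)=\hat h(\cdot,1)$. This advice is in $\Pi_0$ only if none of the $k$ averages exceeds its mean. By the central limit theorem, the probability of that event tends to $2^{-k}$.

## 6. Conclusion

Compliance-robust fairness does not require knowing the human policy. For pairwise criteria with a positive margin, it can be certified from past decisions with no added slack, at a worst-case sample size that we determine up to constants.

The results have limits. We have not optimized the constants or tested the method on data, and we do not claim that (3) is sharp in $p$ or $\Gamma$. We assume that outcomes are recorded for all past cases. As in GBB, the human acts on the profile alone and receives a score for every profile. Our lower bounds do not cover a system that may withhold advice, and the optimal rates for such systems are a natural next question.

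## References

Agarwal A, Beygelzimer A, Dudík M, Langford J, Wallach H (2018) A reductions approach to fair classification. *ICML*.

Albright A (2019) If you give a judge a risk score: Evidence from Kentucky bail decisions. *Law, Economics, and Business Fellows' Discussion Paper Series* 85.

Bastani H, Bastani O, Chen S (2026) A hierarchy of policy learning problems. arXiv:2607.03385.

Ferson S, Ginzburg L, Kreinovich V, Longpré L, Aviles M (2002) Computing variance for interval data is NP-hard. *ACM SIGACT News* 33(2).

Forney GD (1968) Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Transactions on Information Theory* 14(2).

Ge H, Bastani H, Bastani O (2023) Rethinking algorithmic fairness for human-AI collaboration. arXiv:2310.03647.

Gillis T, McLaughlin B, Spiess J (2021) On the fairness of machine-assisted human decisions. arXiv:2110.15310.

Grand-Clément J, Pauphilet J (2022) The best decisions are not the best advice: Making adherence-aware recommendations. arXiv:2209.01874.

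Hardt M, Price E, Srebro N (2016) Equality of opportunity in supervised learning. *NeurIPS*.

Kaas R, Buhrman JM (1980) Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34(1).

Morgan A, Pass R (2019) Paradoxes in fair computer-aided decision making. *AIES*.

Nie Y, Wu Y (2023) Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Rabinovich M, Ramdas A, Jordan MI, Wainwright MJ (2017) Optimal rates and tradeoffs in multiple testing. arXiv:1705.05391.

Simão TD, Laroche R, Tachet des Combes R (2019) Safe policy improvement with an estimated baseline policy. arXiv:1909.05236.

Soyster AL (1973) Convex programming with set-inclusive constraints and applications to inexact linear programming. *Operations Research* 21(5).

Stevenson MT, Doleac JL (2024) Algorithmic risk assessment in the hands of humans. *American Economic Journal: Economic Policy*.

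Thomas PS, Castro da Silva B, Barto AG, Giguere S, Brun Y, Brunskill E (2019) Preventing undesirable behavior of intelligent machines. *Science* 366.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

Zhou A (2023) Mind the gap: Optimal and equitable encouragement policies. arXiv:2309.07176.

## Appendix A. Theoretical Results

Throughout, we abbreviate $\pi_H$ to $h$.

### A.1. Proof of Results in Section 3

**Proof of Theorem 1.** For each $j$,

$$\Delta_j(\pi_C)=\Delta_j(h)+\mathbb E[c\,w_j(\pi_A-h)].$$

Among all $c$ with values in $[0,1]$, the right side is maximized by the binary function $c=\mathbf 1\{w_j(\pi_A-h)>0\}$. Exchanging the suprema over $c$ and $j$ gives

$$\sup_c\alpha(\pi_C)-\alpha(h)=\sup_j\{W_j(\pi_A)-s_j\},$$

which proves (1). For a comparison, $w_j=d\mu_g/d\mathbb P-d\mu_{g'}/d\mathbb P$. The two densities have disjoint supports, so $W_j=U_g+D_{g'}$. ∎

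To recover GBB's theorem, take two groups, finitely many types with full support, $\tau=0$ and $\overline h(1)\ge\overline h(0)$. Then (1) reads $U_1+D_0\le0$ and $U_0+D_1\le2\alpha(h)$. The first condition says that $\pi_A(\cdot,1)\le h(\cdot,1)$ and $\pi_A(\cdot,0)\ge h(\cdot,0)$. Given this, $\overline\pi_A(1)-\overline\pi_A(0)=\alpha(h)-(U_0+D_1)$, so the second says that $\alpha(\pi_A)\le\alpha(h)$.

**Proof of Proposition 1.** A compliance function that raises the variance certifies non-membership, so the problem is in coNP. For hardness, take nonzero integers $t_1,\dots,t_{m-1}$. Deciding whether a nonempty subset sums to zero is NP-complete. Set $v_a=t_a/(2\sum_b|t_b|)$ and $\zeta=1/(2m\sum_bt_b^2)$. For $a<m$, let

$$h(a)=\tfrac12-\tfrac{1-\zeta}{2}v_a,\qquad \pi_A(a)=h(a)+v_a,$$

and let $h(m)=\pi_A(m)=\frac12+\frac{1-\zeta}2\sum_av_a$. All scores lie in $[0,1]$, and $h$ has mean $1/2$. Compliance on $S\subseteq\{1,\dots,m-1\}$ gives

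$$m\big(\alpha(\pi_C)-\alpha(h)\big)=\zeta\sum_{a\in S}v_a^2-\frac1m\Big(\sum_{a\in S}v_a\Big)^2.$$

The $t_a$ are integers and $\zeta\sum_at_a^2<1/m$. Hence this is positive exactly when $S$ is nonempty and $\sum_{a\in S}t_a=0$. ∎

Theorem 2 rests on two lemmas. The first handles the dependence between cell counts.

**Lemma 1.** *Let $T_1,\dots,T_K\ge0$ and $u>0$ satisfy $\Pr(T_i>t_i\ \forall i\in S)\le\prod_{i\in S}ue^{-t_i/2}$ for all index sets $S$ and all $t_i\ge0$. Then $\sum_iT_i\le4Ku+4\log(4/\delta)$ with probability at least $1-\delta/4$.*

**Proof.** Write $e^{T_i/4}=1+\int_0^\infty\frac14e^{t/4}\mathbf 1\{T_i>t\}\,dt$. Expanding the product over $i$ and taking expectations gives $\mathbb Ee^{\sum_iT_i/4}\le\sum_Su^{|S|}\le e^{Ku}$. Markov's inequality finishes the proof. ∎

For a cell $B$ with $n_B\ge1$, let $h_B$ be the average of $h(z_t)$ over its records, and set

$$\xi_B=\big(|\hat h_B-h_B|-\rho-r_B\big)_+.$$

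Set $\xi_B=0$ if $n_B=0$. We view $\xi$ as a function on $\mathcal Z$ that is constant on cells. Then, everywhere on $\mathcal Z$,

$$|\hat h-h|\le\beta+\xi,\qquad (h^--h)_+\le\xi,\qquad(h-h^+)_+\le\xi.\tag{4}$$

The first inequality follows from $\rho$-regularity on occupied cells, and from $r_B\ge\sqrt{\log2}>1/2$ on empty ones. It implies the other two.

**Lemma 2.** *Under the hypotheses of Theorem 2, the following hold together with probability at least $1-\delta$.*

*(i) $\int\xi\,d\mathbb P\le p\min\{\tau,\rho\}$.*

*(ii) $\int r^2\,d\mathbb P\le p\rho^2$.*

*(iii) As distributions on cells, each $\hat\mu_g$ is within total variation $\rho$ of $\mu_g$. The empirical law of (cell, outcome) is within total variation $\rho$ of its true law.*

**Proof.** Let $R=\rho^2N(K,\rho)$, so $np\rho^2\ge24R$. Since $\delta\le1/8$, we have $\log(8/\delta)\le2\log(1/\delta)$, and hence

$$4K+4\kappa\log(4/\delta)\le8R,\qquad K\lambda\le2R.$$

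For numbers $v_B\in[0,1]$, the inequality $1-e^{-v}\ge5v/8$ gives

$$\mathbb Ee^{-\sum_Bv_Bn_B}=\Big(1-\sum_B\mathbb P(B)(1-e^{-v_B})\Big)^n\le\exp\Big(-\tfrac58n\sum_Bv_B\mathbb P(B)\Big).\tag{5}$$

We show that each claim fails with probability at most $\delta/4$.

(i) Condition on all $(z_t,y_t)$. The $\xi_B$ are then independent. If $n_B=0$ or $r_B=1$, then $\xi_B=0$. Otherwise $2n_Br_B^2\ge\lambda$, and Hoeffding's inequality bounds the conditional probability of $\xi_B>t$, for $t\ge0$, by

$$2e^{-2n_B(r_B+\rho+t)^2}\le qe^{-n_B\rho t}.$$

If $\kappa=K$, a union bound at $t=0$ gives $\xi\equiv0$ with probability at least $1-\delta/4$.

If $\kappa<K$, multiply these bounds over $B\in S$ and apply (5). This gives

$$\Pr(\xi_B>t_B\ \forall B\in S)\le\prod_{B\in S}qe^{-n\rho\mathbb P(B)t_B/2}$$

when all $t_B\le1$, and the left side vanishes otherwise. Lemma 1, with $T_B=n\rho\mathbb P(B)\xi_B$ and $u=q=1/\kappa$, yields

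$$\int\xi\,d\mathbb P\le\frac{4K+4\kappa\log(4/\delta)}{\kappa n\rho}\le\frac{p\rho}{\kappa}\le p\min\{\tau,\rho\}.$$

The last step uses $\kappa=1+\rho/\tau$.

(ii) Let $T_B=(n\mathbb P(B)r_B^2-8\lambda)_+$. The event $T_B>t_B\ge0$ forces both $n\mathbb P(B)>t_B$ and $n_B<n\mathbb P(B)/8$. Markov's inequality and (5), with $v_B=\mathbf 1\{B\in S\}$, give

$$\Pr\big(n_B<n\mathbb P(B)/8\ \ \forall B\in S\big)\le\prod_{B\in S}e^{-n\mathbb P(B)/2}.$$

So Lemma 1 applies with $u=1$, and

$$n\int r^2\,d\mathbb P\le8K\lambda+4K+4\log(4/\delta)\le24R\le np\rho^2.$$

(iii) There are at most $3\cdot2^K$ distinct strata. By the Chernoff bound, each contains at least $np/2$ records except with probability $e^{-np/8}$. Given such a count, Hoeffding's inequality over the $2^K$ unions of cells shows that the total variation exceeds $\rho$ with probability at most $2^Ke^{-np\rho^2}$. For the joint law, the corresponding bound is $4^Ke^{-2n\rho^2}$. Since $R\ge K+\log(1/\delta)$, the total failure probability is at most

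$$7\cdot4^Ke^{-np\rho^2/8}\le7\cdot4^Ke^{-3R}\le7\delta^3\le\delta/4.\qquad∎$$

**Proof of Theorem 2.** Work on the event of Lemma 2, and write $b_j=s_j+\tau$ and $\hat b_j=\hat s_j+\tau$. Let $\nu$ be $\mathbb P$ or any $\mu_g$, so that $\nu\le\mathbb P/p$. By Cauchy–Schwarz, $\int r\,d\nu\le\rho$. Together with (4), this gives

$$\int\beta\,d\nu\le3\rho,\qquad\int|\hat h-h|\,d\nu\le4\rho.\tag{6}$$

By (6) and Lemma 2(iii), each $\overline h(g)$ is estimated within $5\rho$. So are $U_g(\pi)$ and $D_g(\pi)$, for every policy $\pi$ that is constant on cells. For all such $\pi$,

$$|\hat b_j-b_j|\le20\rho,\qquad|\hat W_j(\pi)-W_j(\pi)|\le10\rho.\tag{7}$$

*Part 1.* Let $\pi\in\hat\Pi$. If $j$ is not tight, (7) gives $W_j(\pi)\le\hat b_j-20\rho\le b_j$. If $j=(g,g')$ is tight, then (4) and the disjointness of $\mathcal Z_g$ and $\mathcal Z_{g'}$ give

$$W_j(\pi)\le\int\xi\,d\mu_g+\int\xi\,d\mu_{g'}\le\frac1p\int\xi\,d\mathbb P\le\tau\le b_j.$$

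Theorem 1 shows that $\pi\in\Pi_\tau$.

*Part 2.* Call a cell *down* if it lies in $\mathcal Z_g$ for some tight $(g,g')$, and *up* if it lies in $\mathcal Z_{g'}$ for some tight $(g,g')$. Set $A=74\rho$. By (7), every tight $j$ has $b_j\le A$. A cell that is both down and up would give two conflicting tight comparisons, and hence $\gamma+2\tau\le2A=148\rho$. So no cell is both.

Fix a $\rho$-regular $\pi\in\Pi_\tau$. We first shrink it toward $h$, and then round it into $\hat\Pi$.

*Shrinking.* Let $t_g^+=(1-A/U_g(\pi))_+$ and $t_g^-=(1-A/D_g(\pi))_+$, each taken to be zero when its denominator is zero. Let $t^\pm(z)$ be the minimum of $t_g^\pm$ over the strata with $z\in\mathcal Z_g$, or $1$ if there are none. Define the policy

$$\pi^\circ=h+t^+(\pi-h)_+-t^-(h-\pi)_+.$$

Then $U_g(\pi^\circ)\le(U_g(\pi)-A)_+$, and likewise for $D_g$. For $U,D\ge0$ we have $(U-A)_++(D-A)_+\le(U+D-A)_+$. Therefore

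$$W_j(\pi^\circ)\le(b_j-A)_+.\tag{8}$$

For a tight $(g,g')$ we have $t_g^+=t_{g'}^-=0$. Thus $\pi^\circ\le h$ on down cells and $\pi^\circ\ge h$ on up cells.

On $\mathcal Z_g$ we have $\mathbb P\le\Gamma_g\mu_g$, and $1-t^\pm(z)\le\sum_{g:\,z\in\mathcal Z_g}(1-t_g^\pm)$. When $\Gamma$ is finite, it follows that

$$\int|\pi-\pi^\circ|\,d\mathbb P\le\sum_g\Gamma_g\big[(1-t_g^+)U_g(\pi)+(1-t_g^-)D_g(\pi)\big]\le2A\Gamma.\tag{9}$$

When $\Gamma$ is infinite, the final bound is trivial.

The policy $\pi^\circ$ is also $\rho$-regular. Indeed, $t^\pm$ are constant on each cell. There, $\pi^\circ$ is a function of $(h,\pi)$ that is nondecreasing in both arguments and increases by $s$ when both increase by $s$. Such a function is 1-Lipschitz in the maximum norm.

*Rounding.* On each cell $B$, set

$$\pi'=\begin{cases}\min\{\inf_B\pi^\circ,\ h^-\}&\text{if }B\text{ is down},\\ \max\{\sup_B\pi^\circ,\ h^+\}&\text{if }B\text{ is up},\\ \inf_B\pi^\circ&\text{otherwise}.\end{cases}$$

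This policy meets the constraints of all tight comparisons. On a down cell,

$$0\le\pi^\circ-\pi'\le\max\{\rho,\,h-h^-\}\le|h-\hat h|+\beta.$$

The same bound on $|\pi^\circ-\pi'|$ holds on up cells by symmetry, and on the remaining cells because $\rho\le\beta$. By (6), $\int|\pi'-\pi^\circ|\,d\nu\le7\rho$.

Now let $j$ be a comparison that is not tight. Then $\hat b_j>54\rho$, so (7) gives $(b_j-A)_+\le\hat b_j-54\rho$. Using (7) and (8),

$$\hat W_j(\pi')\le W_j(\pi^\circ)+14\rho+10\rho\le\hat b_j-30\rho.$$

Hence $\pi'\in\hat\Pi$, and (9) gives $\int|\pi-\pi'|\,d\mathbb P\le(148\Gamma+7)\rho$. Taking $\pi=h$ shows that $\hat\Pi$ is nonempty. ∎

### A.2. Proof of Results in Section 4

**Proof of Theorem 3.** Work on the event of Lemma 2. The fairness claim is part 1 of Theorem 2. By Lemma 2(iii), the empirical loss of every policy is within $\rho$ of its true loss. For $\pi\in\Pi_\tau$, take $\pi'\in\hat\Pi$ from part 2 of Theorem 2. Then

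$$L(\hat\pi)\le L(\pi')+2\rho\le L(\pi)+2(148\Gamma+7)\rho+2\rho=L(\pi)+\epsilon.$$

Next fix a compliance function $c$, and let $\pi_{C'}$ be the policy produced by $1-c$. We have $W_j(\pi_{C'})\le W_j(\hat\pi)$ for all $j$, so $\pi_{C'}\in\Pi_\tau$ and $L(\pi_{C'})\ge L_\tau^*$. Convexity of the loss gives $L(\pi_C)+L(\pi_{C'})\le L(h)+L(\hat\pi)$. Therefore $L(\pi_C)\le L(h)+\epsilon$. ∎

### A.3. Proof of Results in Section 5

All three parts reduce to one estimation problem. We perturb profiles in opposite pairs, which keeps the group rates and the margin fixed.

**Lemma 3.** *Let $\sigma>0$, $\omega\ge0$, $\eta=8(\sigma+\omega)\le1/4$ and $\delta\le1/8$. Fix $\mathbb P$ and $2M$ distinct profiles $z_1^\pm,\dots,z_M^\pm$, each of probability $w$. For $\theta\in\{\pm1\}^M$, let $h_\theta(z_i^\pm)=\frac12\pm\theta_i\eta$, with $h_\theta$ independent of $\theta$ elsewhere. Suppose that for every $\theta$, with probability at least $1-\delta$, a procedure returns $\pi$ such that*

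$$\operatorname{avg}(\pi-h_\theta)_+\le\omega,\qquad\operatorname{avg}(h_\theta-\pi)_+\le\sigma,$$

*where the averages are over these $2M$ profiles. Let $\kappa'=\min\{M,1+\sigma/\omega\}$, with $\kappa'=M$ if $\omega=0$. Then*

$$6144\,nwM\eta^2\ge M\log(e\kappa')+\tfrac13\kappa'\log(1/\delta).$$

**Proof.** Draw $\theta$ uniformly. Set $\hat\theta_i=+1$ if $\pi(z_i^+)>\frac12$, and $\hat\theta_i=-1$ if $\pi(z_i^+)\le\frac12<\pi(z_i^-)$. Otherwise set $\hat\theta_i=0$ and call $i$ *blank*. Call $i$ *wrong* if $\hat\theta_i=-\theta_i$.

At a blank index, $\pi$ falls short of the higher human score by at least $\eta$. At a wrong index, it exceeds the lower one by at least $\eta$. So when the procedure succeeds,

$$\#\text{blank}\le2M\sigma/\eta,\qquad\#\text{wrong}\le2M\omega/\eta.\tag{10}$$

These two bounds sum to $M/4$.

*A constant lower bound.* Flipping one sign changes the law of the data by a Kullback–Leibler divergence of

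$$2nw\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\le I:=32nw\eta^2.$$

By Pinsker's inequality, $\Pr(\hat\theta_i\ne\theta_i)\ge\frac12(1-\sqrt{I/2})$ for each $i$. By (10), the average of these probabilities is at most $1/4+\delta\le3/8$. Hence $I\ge1/8$.

*The posterior.* The log-likelihood equals $\frac12\sum_i\theta_i\Lambda_i$ plus a term free of $\theta$, where $\Lambda_i$ is the log-likelihood ratio of the records in pair $i$. Given the data and the procedure's random seed, the signs are therefore independent. Each value of $\theta_i$ has posterior probability at least $\frac12e^{-|\Lambda_i|}$.

We have $\mathbb E[\theta_i\Lambda_i]\le I$ and $\mathbb Ee^{-\theta_i\Lambda_i}=1$. Since $|v|\le v+e^{-v}$ for all real $v$, it follows that $\mathbb E|\Lambda_i|\le I+1$. By Markov's inequality, with probability at least $3/4$, at most $M/4$ indices have $|\Lambda_i|>16(I+1)$. By (10), with probability at least $7/8$, at most $M/4$ indices are blank.

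So with probability at least $1/2$, there are at least $m=\lceil M/2\rceil$ non-blank indices with $|\Lambda_i|\le16(I+1)$. This event is determined by the data and the seed. Given these, those indices are wrong independently, each with probability at least $u=e^{-16I-17}$.

*Counting errors.* Let $f=\lfloor2M\omega/\eta\rfloor+1$. Since $2M\omega/\eta<M/4$, we have $f\le m$. By (10), $f$ wrong indices imply failure. Therefore

$$\Pr(\mathrm{Bin}(m,u)\ge f)\le2\delta\le1/4.$$

A $\mathrm{Bin}(m,u)$ variable is at least $\lfloor mu\rfloor$ with probability at least $1/2$ (Kaas and Buhrman 1980), so $mu<f$. As $u\le1/2$, we have $(1-u)^m\ge e^{-2mu}\ge e^{-2f}$. Thus

$$2\delta\ge\binom mfu^f(1-u)^m\ge\Big(\frac{Mu}{2e^2f}\Big)^f,$$

which gives

$$16I+20\ge\log\frac Mf+\frac1f\log\frac1{2\delta}.$$

Finally, $f/M\le1/M+\omega/(\sigma+\omega)\le2/\kappa'$ and $\log(1/(2\delta))\ge\frac23\log(1/\delta)$. Using $I\ge1/8$,

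$$192I\ge16I+22\ge\log(e\kappa')+\frac{\kappa'}{3M}\log\frac1\delta.$$

Multiplying by $M$ proves the lemma. ∎

**Proof of Theorem 4.** We use the fact that changing the first argument of $N$ by a constant factor changes $N$ by at most a constant factor.

(a) Let $x,a,y$ be independent, with $x$ uniform on the $k$ types, $\mathbb P(a=1)=2p$ and $\mathbb P(y=1)=1/2$. Assumption 1 holds. Form $M=\lfloor k/2\rfloor$ pairs of profiles in group 1, and give them the scores of Lemma 3 with $\sigma=2(\gamma+\tau)$ and $\omega=2\tau$. Then $\eta\le32(\gamma+\tau)\le1/4$. Give any leftover profile in group 1 the score $1/2$, and give all of group 0 the score $(1-\gamma)/2$.

For every $\theta$, the two slacks are $0$ and $\gamma$, so the margin is $\gamma$. By Theorem 1, each $\pi\in\Pi_\tau$ has $U_1(\pi)\le\tau$ and $D_1(\pi)\le\gamma+\tau$. The paired profiles carry at least half of $\mu_1$, so the hypotheses of Lemma 3 hold. Since $wM\le p$, $M\ge k/3$ and $\kappa'=\min\{M,1+(\gamma+\tau)/\tau\}$, the bound follows.

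(b) Let $M=\lfloor(k-1)/2\rfloor$, $\sigma=20\epsilon$ and $\omega=20\min\{\epsilon,\tau\}$, so $\eta\le320\epsilon\le1/4$. Use the following population, with mass spread uniformly within each row.

| Profiles | Total mass | $\mathbb P(y=1\mid z)$ | Human score |
|---|---|---|---|
| $2M$ paired profiles in group 1 | $1/4$ | $2/3$ | $\frac12\pm\theta_i\eta$ |
| Other profiles in group 1 | $1/4$ | $5/6$ | $1/2$ |
| Group 0 | $1/2$ | $1/2$ | $1/4$ |

The strata have probabilities $3/8$ and $1/4$, the margin is $1/2$, and $\Gamma=17/16$. The first two rows have $\mu_1$-masses $4/9$ and $5/9$.

For $\pi\in\Pi_\tau$, let $v_+$ and $v_-$ be the averages of $(\pi-h)_+$ and $(h-\pi)_+$ over the first row. Let $v$ be the average of $(\pi-h)_+$ over the second row. Theorem 1 gives $4v_++5v\le9\tau$. The loss does not depend on the scores in group 0, so

$$L(h)-L(\pi)\le\frac{v_+-v_-}{12}+\frac v6\le\frac{3\tau}{10}-\frac{v_+}{20}-\frac{v_-}{12}.$$

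The policy that adds $9\tau/5$ to $h$ on the second row alone is in $\Pi_\tau$, and it lowers the loss by exactly $3\tau/10$. Hence $L(\pi)\le L_\tau^*+\epsilon$ forces

$$v_-\le12\epsilon\le\sigma,\qquad v_+\le\min\{20\epsilon,\,9\tau/4\}\le\omega.$$

Lemma 3 applies with $wM=1/8$, $M\ge k/4$ and $\kappa'\ge\min\{M,1+\epsilon/\tau\}$, which proves the bound.

(c) Let $\sigma=2^d(\gamma+\tau)$ and $\omega=2^d\tau$, so $\eta\le1/8$. Let $m$ be the largest even integer that is at most $1/(4\eta)$. Then $m\ge1/(8\eta)$. Divide $[0,1]^d$ into $k=m^d$ equal cubes, and arrange them in $M=k/2$ pairs. Let $\psi(x)$ be the minimum of $1$ and $4m$ times the distance from $x$ to the boundary of its cube. Then $\psi=1$ on a central *core* that occupies a fraction $2^{-d}$ of each cube.

Use the population of (a) with $x$ uniform on $[0,1]^d$. Set $h(x,0)=(1-\gamma)/2$, and set $h(x,1)=\frac12\pm\theta_i\eta\psi(x)$ on the two cubes of pair $i$. The margin is $\gamma$. The policy is 1-Lipschitz, because $4m\eta\le1$ and $\psi$ vanishes on cube boundaries.

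Records from this instance can be simulated from the $k$-type instance of (a), built with the present $\eta$, without knowing $\theta$. Draw $x$ uniformly from the cube of the recorded type. In group 1, keep the recorded decision with probability $\psi(x)$, and otherwise replace it by a fair coin flip.

Run the given procedure on the simulated records. Average its output $\pi(\cdot,1)$ over each core to obtain scores for the finite instance. If $\pi\in\Pi_\tau$, Jensen's inequality bounds the two averages in Lemma 3 by $2^dU_1(\pi)\le\omega$ and $2^dD_1(\pi)\le\sigma$. The lemma applies with $wM=p$, $M\ge\frac12(8\eta)^{-d}$ and $\eta\le2^{d+4}(\gamma+\tau)$, which proves the bound. ∎
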